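# The Reconstruction Threshold of Every Query Distribution: An Optimal Extension of the Dinur-Nissim Attack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choromanski and Malkin (PODS, 2012) analyzed the Dinur-Nissim attack for queries $\sum_{i=1}^n\phi_id_i$ whose coefficients are independent copies of a random variable $\phi$. Under conditions on $\phi$ and on the data domain, they showed that a perturbation of magnitude $o(h)$ protects at most $h^2$ entries. Later results on random matrices remove these conditions but keep the quadratic bound.

In this paper we find the true tradeoff for every $\phi$. Let $m$ be the number of queries, $\epsilon$ the perturbation, and $S_k$ the sum of $k$ independent differences of two copies of $\phi$. For absolute constants $C,c>0$, we prove:

- If $m\ge Cn$ and $m\Pr[|S_k|>C\epsilon]\ge Ck\log(en/k)$, a polynomial-time attack recovers every database in $\mathbb Z^n$ with fewer than $k$ errors. The law of $\phi$ is arbitrary, may depend on $n$, and is unknown to the attack.
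- If $m\ge n$, $k\le cn$ and $m\Pr[|S_k|>c\epsilon]\le ck\log(en/k)$, an efficient mechanism forces every adversary to make at least $k$ errors, even on a uniformly random database of bits.
- In particular, the quadratic bound is not tight. For random sum queries it improves by a factor $\log n$, which closes the gap left by Choromanski and Malkin. If $\phi$ has tails of order $x^{-\alpha}$, then $O(n)$ queries reveal the entire database under a perturbation of order $(n/\log n)^{1/\alpha}$.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; G.3 [Probability and Statistics]

**Keywords:** Data Privacy, Reconstruction Attacks, Blatant Non-privacy, Heavy Tails

## 1. INTRODUCTION

A curator who publishes statistics about a sensitive database usually perturbs them first. Reconstruction attacks show how large the perturbation must be: if it is too small, an adversary can compute nearly the whole database from the answers. Dinur and Nissim [DN03] gave the first such attack. It takes sums over random subsets of $n$ bits, perturbed by $o(\sqrt n)$, solves a linear program, and rounds the solution. Only $o(n)$ bits come out wrong.

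**The Choromanski-Malkin Theorem.** Choromanski and Malkin [CM12] extended the analysis to databases over $\{0,\dots,g(n)\}$ and to *$\phi$-weighted queries*, whose coefficients are independent copies of $\phi$. Their main theorem recovers all but $h^2(n)$ entries from $O(n\log^2n)$ answers perturbed by $o(h(n))$. It requires a positive variance and a finite third moment. Unless $\phi$ is Gaussian, Poissonian or bounded, it also requires $g(n)=o(n^{-1/3}h(n))$. For sum queries they gave a converse that is a factor $\log n$ away.

### 1.1 Motivation and Goals

The adversary often has to work with whatever statistics are published. We therefore ask for the best possible attack against a *given* query distribution.

**Queries:** We want to allow every $\phi$. This includes heavy-tailed weights, and sparse queries whose density vanishes as $n$ grows.

**Data domain:** We want to allow arbitrary integers, with a guarantee that does not depend on their size.

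**Tradeoff:** A quadratic bound sees only the scale of $\phi$. But the perturbation bound applies to every answer, including answers to the rare queries that are unusually informative. We want to know how much these queries reveal, and whether an efficient adversary can exploit them.

### 1.2 Our Results

We show that reconstruction with fewer than $k$ errors is decided by comparing
$$m\Pr[|S_k|>\epsilon]\qquad\text{and}\qquad k\log(en/k).$$
The first quantity is the expected number of answers that move by more than $\epsilon$ when $k$ entries go up by one and $k$ others go down by one. The second is, up to a constant factor, the logarithm of the number of such changes.

**A Negative Result.** When the first quantity is the larger, a polynomial-time attack succeeds (Theorem 1).

**A Positive Result.** When the second is the larger, no attack succeeds, whatever its running time (Theorem 2).

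The two statements differ only by absolute constant factors in $m$ and $\epsilon$. Thus, once the number of queries is a large enough multiple of $n$, one efficient attack is optimal for all query distributions. Section 3 computes the threshold for bounded, Gaussian, Poissonian and power-law coefficients. We make no attempt to optimize constants.

### 1.3 Related Work

Dwork, McSherry and Talwar [DMT07] obtained $O(\epsilon^2)$ errors from $O(n)$ Gaussian or $\pm1$ queries, and Dwork and Yekhanin [DY08] gave a fast attack with deterministic queries. More generally, least squares makes at most $4m\epsilon^2/\sigma^2$ errors, where $\sigma$ is the least singular value of the query matrix [KRS13, Theorem 2.1]. Tikhomirov [Tik16] proved that $\sigma=\Omega(\sqrt m)$ with overwhelming probability for every fixed non-constant $\phi$, provided $m\ge(1+\Omega(1))n$.

Together, the last two results already give $O(\epsilon^2)$ errors with no moment or domain assumption. This is the best earlier bound we know for general $\phi$, and it is the one we improve. Unlike [DMT07], we do not allow a fraction of the answers to be arbitrary.

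Chen and Wang [CW17] and Li and Wang [LW21] study sum queries with perturbation $n^\delta$ and $n^\kappa$ errors. They locate the transition at $\kappa=2\delta$, and in the feasible range they need only $O(n/\log n)$ queries. Their results concern exponents, and the efficient decoder of [LW21] uses specially designed queries. Filmus, Moran and Nesterova [FMN26] study Euclidean reconstruction of real vectors from adaptively chosen queries. The connection between reconstruction and discrepancy is due to Muthukrishnan and Nikolov [MN12]. The expression $\sqrt{k\log(m/k)}$ in Section 3 is the one in Spencer's discrepancy bound [Spe85].

The closest earlier use of tail probabilities is by Guédon, Krahmer, Kümmerle, Mendelson and Rauhut [GKK+19]. Their theorem on random polytopes bounds the feasible region of the Dinur-Nissim program through tails at a probability level that is a power of $n/m$. For $m=O(n)$ this level is a constant. We use integrality to reach the level $k\log(en/k)/m$. For sparse real signals and Gaussian measurements, Jacques, Hammond and Fadili [JHF11] showed that oversampling reduces the effect of bounded noise. A similar effect is at work in our Case 2.

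Several of our tools are borrowed. Lemma 1 is an application of the small-ball method [KM15]. Our median iteration adapts Sparse Matching Pursuit [BIR08]. Lemma 4 is a finite form of the Maurey-Nikishin factorization [Nik70, Mau74]. Tropp [Tro09] earlier computed related factorizations by convex optimization in order to select columns.

## 2. RESULTS FOR $\phi$-WEIGHTED QUERIES

Let $\phi$ be any real random variable. The queries are the rows $q_1,\dots,q_m$ of an $m\times n$ matrix $Q$ of independent copies of $\phi$. A mechanism with perturbation $\epsilon>0$ sees $Q$ and the database $d$, and releases a vector $y$ with $\|y-Qd\|_\infty\le\epsilon$. The number of errors of an output $x$ is $\|x-d\|_0$, where $\|\cdot\|_0$ counts nonzero entries. Logarithms are natural. Running times refer to rational inputs, while the correctness proofs hold for arbitrary reals.

**Definition 1.** *Let $\psi=\phi-\phi'$, where $\phi'$ is an independent copy of $\phi$. Let $S_k$ be the sum of $k$ independent copies of $\psi$, and let $\ell=\log(en/k)$.*

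We often use that $\ell\ge1$ and $k\ell\le n$ for $1\le k\le n$.

### 2.1 A Negative Result for Every Distribution

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Let $\phi$ be arbitrary, let $1\le k\le n$ and $m\ge Cn$, and suppose that*
$$m\Pr[|S_k|>C\epsilon]\ \ge\ Ck\log(en/k).\tag{1}$$
*Then, with probability at least $1-(k/en)^k$ over $Q$, the following holds for all $d\in\mathbb Z^n$ and all $y$ with $\|y-Qd\|_\infty\le\epsilon$. On input $(Q,y,\epsilon,k)$, the algorithm outputs $x$ with $\|x-d\|_0<k$.*

The case $k=1$ is exact recovery. The failure probability is negligible whenever $k\to\infty$. A linear number of queries is needed in general: if $\phi$ is integer-valued and $m\le n/2$, the kernel of $Q$ contains an integer vector with at least $n/2$ nonzero entries.

The proof starts from a disqualifying lemma that uses no moments. Put $\delta=10^{-4}$, $t=10^7\epsilon$, and
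$$M(v)=\mathbb E\min\{v^2\psi^2/t^2,1\},\qquad \Phi(u)=\sum_{i=1}^nM(u_i).$$

**Lemma 1 (Disqualifying Lemma).** *There is an absolute constant $C_1$ such that the following holds. Let $A$ be an $N\times n$ matrix of independent copies of $\psi$, with $N\ge C_1n$. With probability at least $1-e^{-N/C_1}$, every $u\in\mathbb R^n$ with $\Phi(u)\ge\delta$ satisfies $\|Au\|_2>8\epsilon\sqrt N$.*

The proofs are in Appendix A. Lemma 1 shows that the Dinur-Nissim attack leaves a sparse error vector. The main work is to correct this vector. Call a coefficient *large* if it exceeds $t$ in absolute value.

Suppose first that a column has many more than $\ell$ large coefficients on average. We re-estimate each entry by a median over the queries in which its coefficient is large. A wrong median can be arbitrarily far off, so after each round we discard the biggest corrections. This keeps $\Phi$ of the error small while the bound on the number of errors is halved.

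Otherwise, condition (1) is due to many small coefficients acting together. Queries with no large coefficient may be rare, but we show that there are enough of them to disqualify every nearly sparse vector with $k$ errors. A second linear program then succeeds. A few of the initial errors may be huge, so we first find, by semidefinite programming, a small set of entries to leave out of its objective.

### 2.2 A Matching Positive Result

**Theorem 2.** *Let $c=10^{-6}$. Let $\phi$ be arbitrary, let $1\le k\le cn$ and $m\ge n$, and suppose that*
$$m\Pr[|S_k|>c\epsilon]\ \le\ ck\log(en/k).\tag{2}$$
*There is a polynomial-time mechanism with perturbation $\epsilon$ such that, for $d$ uniform in $\{0,1\}^n$ and independent of $Q$, every adversary who sees $(Q,y)$ makes fewer than $k$ errors with probability at most $e^{-2k}$.*

The adversary may be computationally unbounded and may know both $\phi$ and the mechanism. The theorem shows that Theorem 1 is tight, and it is not a claim that the mechanism is private. The converse in [CM12] covers arbitrary non-adaptive sum queries and uses a specially built distribution on databases. Ours covers random queries of every law and uses the uniform distribution.

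The mechanism, given in Appendix B, chooses pairs of entries that no single query separates well and rounds their joint contribution.

## 3. RESULTS FOR SPECIFIC DISTRIBUTIONS

In this section $\phi$ is non-constant and does not depend on $n$. Write $\Lambda=\log(m/k)$. The proofs are in Appendix C.

**Corollary 1.** *There are $c',C'>0$, depending only on $\phi$, such that the following holds for $m\ge C'n$ and $1\le k\le cn$. Condition (1) holds whenever $\epsilon\le c'\min\{k,\sqrt{k\Lambda}\}$. For the laws below, (1) holds for $\epsilon\le c'f$, and (2) holds for $\epsilon\ge C'f$.*

| Law of $\phi$ | Threshold $f$ |
|---|---|
| bounded | $\min\{k,\sqrt{k\Lambda}\}$ |
| Gaussian | $\sqrt{k\Lambda}$ |
| Poissonian | $\sqrt{k\Lambda}+\Lambda/\log(2+\Lambda/k)$ |
| $\Pr[\lvert\phi\rvert>x]=\Theta(x^{-\alpha})$, with $\alpha>0$, $\alpha\ne2$ | $\sqrt{k\Lambda}+(m/\ell)^{1/\alpha}$ |

For example, take $\alpha=4$, so that $\phi$ has a finite third moment. Let $m=C'n$ and $\epsilon=c'(n/\log(en))^{1/4}$. The quadratic bound allows about $\sqrt{n/\log n}$ errors. Our attack makes none, with probability at least $1-1/(en)$.

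The next statement applies in particular to random sum queries. It closes the logarithmic gap of [CM12] by improving the attack.

**Corollary 2.** *Fix $0<\gamma<1/2$, let $n$ be large, and let $\epsilon\le n^{1/2-\gamma}$. With $O(n)$ queries, the attack of Theorem 1 makes $O(\epsilon+\epsilon^2/\log n)$ errors. Conversely, if $\phi$ is bounded, $\epsilon$ exceeds a suitable constant, and $C'n\le m\le n^{O(1)}$, then the mechanism of Theorem 2 forces $\Omega(\epsilon+\epsilon^2/\log n)$ errors.*

# APPENDIX

## A. THE NEGATIVE RESULT: ALGORITHM AND PROOFS

### A.1 The algorithm

Condition (1) is unchanged when $\phi$ and $\epsilon$ are multiplied by the same positive number. We rescale $Q$ and $y$ so that
$$\epsilon=10^{-7},\qquad t=1.$$
Let $N=\lfloor m/2\rfloor\ge m/3$. Define the $N\times n$ matrix $A$ and the vector $b$ by $a_j=q_{2j-1}-q_{2j}$ and $b_j=y_{2j-1}-y_{2j}$. The entries of $A$ are independent copies of the symmetric variable $\psi$. The database lies in
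$$P=\{z\in\mathbb R^n:\|Az-b\|_\infty\le2\epsilon\},$$
so every $z\in P$ satisfies $\|A(z-d)\|_\infty\le4\epsilon$.

An entry is *large* if $|a_{ji}|>1$. Let $\hat p$ be the fraction of large entries in $A$. For $r\in\mathbb R^N$, let $\operatorname{med}(r)_i$ be the integer nearest to a median of the numbers $r_j/a_{ji}$, taken over the large entries of column $i$. It is $0$ if there are none.

The algorithm uses a large absolute constant $B$. The constant $C$ is chosen afterwards, sufficiently large in terms of $B$.

1. Find $z^0\in P$ and round it to the nearest integer vector $x^0$.
2. If $N\hat p\ge6B\ell$, set $v=0$ and $s=\min\{n,\lfloor8\delta/\hat p\rfloor\}$. While $s\ge k$:
   - compute $v'=v+\operatorname{med}(b-A(x^0+v))$;
   - let $v$ be $v'$ with its $\lfloor s/4\rfloor$ entries of largest absolute value set to zero;
   - replace $s$ by $\lfloor s/2\rfloor$.

   Output $x^0+v$.
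3. If $N\hat p<6B\ell$, let $H=A^{\mathsf T}A/(16\epsilon^2N)$. Find a feasible solution, within an additive $1$ of the optimum, to
$$\min\ \theta+\sum_i(1-w_i)\quad\text{subject to}\quad w\in[0,1]^n,\ \ \theta\ge0,\ \ \operatorname{diag}(w)\preceq\theta H.\tag{3}$$
   Let $T=\{i:w_i<1/2\}$. Find $z^1\in P$ minimizing $\sum_{i\notin T}|z_i-x^0_i|$, and output its rounding.

Only the running time of (3) needs comment. Feasibility forces $w_i=0$ unless the $i$-th unit vector is in the range of $H$, and we delete the variables that are forced to vanish. The optimum is at most $n$, so we may require $\theta\le n+1$. The feasible set is then bounded. It contains the box $1\le\theta\le2$, $0\le w_i\le\min\{1,\lambda\}$, where $\lambda$ is the least nonzero eigenvalue of $H$. Since $\log(1/\lambda)$ is polynomially bounded in the input length, the ellipsoid method [GLS88] finds the required solution in polynomial time.

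### A.2 Standard tools

**Fact 1 (Chernoff).** *Let $X$ be binomial with mean $\nu$. Then $\Pr[|X-\nu|\ge\gamma\nu]\le2e^{-\gamma^2\nu/3}$ for $0<\gamma\le1$, $\Pr[X\le\nu/2]\le e^{-\nu/8}$, and $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\nu$.*

**Fact 2 (Uniform convergence).** *There is an absolute constant $C_0$ with the following property. Let $v_1,\dots,v_N$ be i.i.d. vectors in $\mathbb R^D$, and let $\gamma^2N\ge C_0D$. With probability at least $1-e^{-\gamma^2N}$, for all $u\in\mathbb R^D$ and $x\ge0$, the fraction of indices $j$ with $|\langle v_j,u\rangle|>x$ is within $\gamma$ of $\Pr[|\langle v_1,u\rangle|>x]$.*

Each of these events is a disjoint union of two halfspaces. The expected largest deviation is therefore $O(\sqrt{D/N})$ [Ver18, Section 8.3], and McDiarmid's inequality gives the stated probability.

**Fact 3.** *Let $X_1,\dots,X_k$ be independent and symmetric with sum $S$, and let $x>0$.*

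- *(a) (Lévy) Both $\Pr[\max_i|X_i|>x]$ and $\Pr[\max_i|X_1+\dots+X_i|>x]$ are at most $2\Pr[|S|>x]$.*
- *(b) (Contraction) If all $|\alpha_i|\le1$, then $\Pr[|\sum_i\alpha_iX_i|>x]\le2\Pr[|S|>x]$.*
- *(c) (Kahane, Hoffmann-Jørgensen) If the $X_i$ are i.i.d. and $|X_i|\le x$, then $\Pr[|S|>2rx]\le(2\Pr[|S|>x])^r$ for every integer $r\ge1$.*

For (a) and (b), see [LT91, Proposition 2.3 and Theorem 4.4]. For (c), let $S^*$ be the largest absolute partial sum. When a partial sum first exceeds $2(r-1)x$ in absolute value, it is at most $(2r-1)x$. Hence $\Pr[S^*>2rx]\le\Pr[S^*>2(r-1)x]\Pr[S^*>x]$, and (c) follows by induction and (a).

Write $p=\Pr[|\psi|>1]$ and $\mu=M(1)$. Then $p\le\mu\le1$, and $\mu>0$ by (1). The function $M$ is even and nondecreasing in $|v|$. Directly from its definition,
$$M(v+v')\le2M(v)+2M(v'),\qquad M(v)\ge\mu\min\{v^2,1\}.\tag{4}$$
For a random row $a$ and a fixed $u$, we also have
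$$\Pr[|\langle a,u\rangle|>1/4]\le16\,\Phi(u).\tag{5}$$
To see this, take a union bound over the events $|a_iu_i|>1$, and apply Chebyshev's inequality to $\sum_ia_iu_i\mathbf 1\{|a_iu_i|\le1\}$.

### A.3 The disqualifying lemma and the first step

**Proof of Lemma 1.** Fix $u$ with $\Phi(u)\ge\delta$. For a random row $a$, let $Z=\sum_i\min\{a_i^2u_i^2,1\}$. Then $\mathbb EZ=\Phi(u)$ and $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ$. The Paley-Zygmund inequality gives $\Pr[Z>\delta/2]\ge\delta/8$.

Given the values $|a_i|$, the variable $\langle a,u\rangle$ is a sum with independent random signs. Its second moment $V$ is at least $Z$, and its fourth moment is at most $3V^2$. By Paley-Zygmund again, its square exceeds $V/2$ with probability at least $1/12$ when $V>0$. Thus
$$\Pr[\langle a,u\rangle^2>\delta/4]\ge\delta/96.$$
Apply Fact 2 with $\gamma=\delta/192$. On its event, every such $u$ satisfies $\langle a_j,u\rangle^2>\delta/4$ for at least $\delta N/192$ rows. So $\|Au\|_2^2>\delta^2N/768>64\epsilon^2N$. ∎

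Since $k\ell\le n$, Lemma 1 fails with probability at most $e^{-k\ell}/4$ when $C$ is large.

Let $u^0=d-x^0$. Because $d$ is integral, $|u^0_i|\le2|z^0_i-d_i|$. On the event of Lemma 1 we have $\Phi(z^0-d)<\delta$, so (4) gives
$$\Phi(u^0)\le4\delta,\qquad\|u^0\|_0\le4\delta/\mu.\tag{6}$$

**Lemma 2.** *Except with probability $e^{-k\ell}/4$, both of the following hold. If Step 2 is used, then $Np\ge B\ell$ and $p/2\le\hat p\le2p$. If Step 3 is used, then $Np\le12B\ell$.*

**Proof.** The number of large entries is binomial with mean $Nnp$. If $Np<B\ell$, Step 2 is used with probability at most $2^{-6B\ell n}$. If $Np\ge B\ell$, then $|\hat p-p|\le p/2$ except with probability $2e^{-B\ell n/12}$, and this implies both claims. ∎

### A.4 Case 1: $Np\ge B\ell$

**Lemma 3.** *Suppose $Np\ge B\ell$. Except with probability $e^{-k\ell}/4$, the following holds for all integers $s\in[k,n]$ with $sp\le1/100$. If $u\in\mathbb Z^n$ and $r\in\mathbb R^N$ satisfy*
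$$\|u\|_0\le s,\qquad\Phi(u)\le16\delta,\qquad\|r-Au\|_\infty\le2\epsilon,$$
*then $\|\operatorname{med}(r)-u\|_0\le\lfloor s/4\rfloor$.*

**Proof.** Fix $s$, a set $U$ of $s$ columns, and a set $W$ of $\lfloor s/4\rfloor+1\le s$ columns. We bound the probability that $\operatorname{med}(r)$ is wrong on all of $W$ for some admissible pair $(u,r)$ with $u$ supported on $U$. Put $\nu=Np|W|\ge B\ell s/4$.

Let $Y$ be the number of large entries in the columns of $W$. Let $J$ be the set of rows with exactly one large entry in these columns. Both $Y$ and $|J|$ are binomial, with means $\nu$ and $\nu(1-p)^{|W|-1}\ge0.99\nu$. Except with probability $4e^{-\nu/500}$,
$$Y\le1.1\nu,\qquad|J|\ge0.9\nu.$$

For $j\in J$, let $i(j)\in W$ be the position of that large entry. Let $a'_j$ be the row $a_j$ with entry $i(j)$ set to zero, restricted to $U$. Given $J$, the vectors $a'_j$ are i.i.d. in $\mathbb R^s$.

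Given also $i(j)=i$, the other coordinates of $a_j$ are conditioned only on having no large entry in $W\setminus\{i\}$. That event has probability at least $0.99$. By (5), every $u$ supported on $U$ with $\Phi(u)\le16\delta$ therefore satisfies
$$\Pr\big[|\langle a'_j,u\rangle|>1/4\ \big|\ J\big]\le256\delta/0.99<0.05.$$
Apply Fact 2 with $\gamma=0.05$, which is allowed for large $B$. Except with probability $e^{-\nu/500}$, every such $u$ satisfies $|\langle a'_j,u\rangle|\le1/4$ for at least $0.9|J|\ge0.81\nu>Y/2$ rows of $J$. In each of these rows,
$$\big|r_j/a_{j,i(j)}-u_{i(j)}\big|\le1/4+2\epsilon<1/2.$$
So more than half of the large entries in $W$ give estimates with error below $1/2$. The same is then true within some column $i\in W$, and for this column $\operatorname{med}(r)_i=u_i$.

There are at most $(en/s)^{2s}\le e^{2s\ell}$ pairs $(U,W)$. For large $B$, the total failure probability is at most
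$$\sum_{s\ge k}5e^{2s\ell-B\ell s/2000}\le e^{-k\ell}/4.\qquad∎$$

**Correctness of Step 2.** Assume the events of Lemmas 1, 2 and 3. Throughout the loop, $sp\le8\delta p/\hat p\le16\delta<1/100$. We claim that the loop maintains
$$\|u^0-v\|_0\le s,\qquad\Phi(v)\le4\delta.\tag{7}$$
This holds at the start by (6), because $4\delta/\mu\le4\delta/p\le8\delta/\hat p$.

Suppose (7) holds and $s\ge k$. Put $u=u^0-v$. By (4) and (6), $\Phi(u)\le16\delta$. Each coordinate of the residual $b-A(x^0+v)$ is within $2\epsilon$ of the corresponding coordinate of $Au$. By Lemma 3, $v'$ differs from $u^0$ in at most $\lfloor s/4\rfloor$ entries.

Setting those entries of $v'$ to zero would give a vector with $\Phi\le\Phi(u^0)\le4\delta$. Since $M$ is monotone, setting the $\lfloor s/4\rfloor$ largest entries to zero gives a value of $\Phi$ that is no greater. The new $v$ differs from $u^0$ in at most $2\lfloor s/4\rfloor\le\lfloor s/2\rfloor$ entries. This proves (7).

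The loop ends with $s<k$, so $\|x^0+v-d\|_0<k$.

### A.5 Case 2: $Np\le12B\ell$

**Lemma 4.** *On the event of Lemma 1, the set $T$ of Step 3 satisfies $|T|\le4/\mu$ and $\sum_{i\notin T}|u^0_i|\le16/\mu$.*

**Proof.** By Lemma 1 and (4),
$$u^{\mathsf T}Hu\le4\quad\Longrightarrow\quad\sum_i\min\{u_i^2,1\}\le\delta/\mu.\tag{8}$$
Let $\mathcal X=\{X\succeq0:\operatorname{tr}(HX)\le1\}$. For $X\in\mathcal X$, let $g$ be a centered Gaussian vector with covariance $X$. The event $G=\{g^{\mathsf T}Hg\le4\}$ has probability at least $3/4$ by Markov's inequality. Each event $g_i^2\ge X_{ii}/4$ has probability at least $1/2$. Hence
$$\mathbb E[\mathbf 1_G\min\{g_i^2,1\}]\ge\min\{X_{ii},1\}/16.$$
Summing over $i$ and using (8), we get
$$\min_{w\in[0,1]^n}\sum_i(1-w_i+w_iX_{ii})=\sum_i\min\{X_{ii},1\}\le16\delta/\mu.$$

The sum on the left is affine in each of $w$ and $X$. Both domains are convex and the cube is compact. By Sion's minimax theorem, a single $w$ achieves this bound for all $X\in\mathcal X$.

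Taking $X=0$ gives $\sum_i(1-w_i)\le16\delta/\mu$. Taking $X=uu^{\mathsf T}$ gives $\sum_iw_iu_i^2\le16\delta/\mu$ whenever $u^{\mathsf T}Hu\le1$. By homogeneity, $\operatorname{diag}(w)\preceq(16\delta/\mu)H$. So the optimum of (3) is at most $32\delta/\mu\le1/\mu$.

The solution $(w,\theta)$ found by the algorithm thus has value at most $1/\mu+1\le2/\mu$. It follows that $|T|\le2\sum_i(1-w_i)\le4/\mu$. Finally, $u^0$ is integral and $(z^0-d)^{\mathsf T}H(z^0-d)\le1$, so
$$\sum_{i\notin T}|u^0_i|\le\sum_{i\notin T}(u^0_i)^2\le8\sum_iw_i(z^0_i-d_i)^2\le8\theta\le16/\mu.\qquad∎$$

**Lemma 5 (Disqualifying Lemma for nearly sparse vectors).** *Suppose that (1) holds and $Np\le12B\ell$. Except with probability $e^{-k\ell}/4$, we have $\|Ah\|_\infty>1/4$ for every $h\in\mathbb R^n$ such that:*

- *(i) at least $k$ entries satisfy $|h_i|\ge1/2$, and*
- *(ii) $\sum_{i\notin T}|h_i|\le32/\mu$ for some set $T$ with $|T|\le4/\mu$.*

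**Proof.** Put $\rho=(k/N)^{1/10}$, so that $N=k\rho^{-10}$. Since $\rho\le(3/C)^{1/10}$, we may assume that $\rho$ is smaller than any given absolute constant.

*Clean rows.* Call a row *clean* if it has no large entry. For large $C$ we have $p\le1/2$, and a row is clean with probability
$$(1-p)^n\ge e^{-2pn}\ge e^{-24B\ell n/N}\ge e^{-\ell/10}=(k/en)^{1/10}\ge\rho.$$
Except with probability $\exp(-k\rho^{-9}/8)$, the number $N'$ of clean rows is at least $k\rho^{-9}/2$. Condition on such a set of clean rows.

Their entries are independent copies of $\bar\psi$, which is $\psi$ conditioned on $|\psi|\le1$. Write $\bar a$ for a clean row, $\bar S_k$ for a sum of $k$ independent copies of $\bar\psi$, and $\sigma^2=\mathbb E\bar\psi^2$. Note that $\mu=(1-p)\sigma^2+p\ge\sigma^2$.

*Amplifying the tail.* By (1),
$$\Pr[|\bar S_k|>C\epsilon]\ge\Pr[|S_k|>C\epsilon]-kp\ge(C/3-12B)\,k\ell/N\ge\rho^{10}.$$
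We may assume $C\epsilon\ge20$. Fact 3(c), with $x=1$ and $r=10$, gives $\Pr[|\bar S_k|>1]\ge\rho/2$. By Chebyshev's inequality $k\sigma^2\ge\rho/2$, so
$$1/\mu\le2k/\rho.\tag{9}$$
Now let $h$ satisfy (i). Apply Fact 3(b) to $X_i=\bar a_ih_i$, with $\alpha_i=1/(2h_i)$ on $k$ of the entries in (i) and $\alpha_i=0$ elsewhere. This gives
$$\Pr[|\langle\bar a,h\rangle|>1/2]\ge\rho/4.\tag{10}$$

*Sparse vectors.* Put $\eta=\rho^3$ and $D=\lceil36/(\mu\eta)\rceil$. By (9),
$$D\le37/(\mu\eta)\le74k\rho^{-4}\le N.$$
Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^n$ with at most $D$ nonzero entries. Since $n\le N$, and $x\log(2eN/x)$ increases on $(0,N]$,
$$\log|\mathcal V|\le D\log(2eN/D)\le74k\rho^{-4}\log(\rho^{-6})\le k\rho^{-5}.$$
The number of possible supports of size at most $D$ is also at most $|\mathcal V|$.

Apply Fact 2 on each nonempty support with $\gamma=\rho/8$. This is allowed because $\gamma^2N'\ge k\rho^{-7}/128\ge C_0D$. By (10), the following holds except with probability $\exp(k\rho^{-5}-k\rho^{-7}/128)$.

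> (E1) Every $h'$ with $\|h'\|_0\le D$ that satisfies (i) has $|\langle a_j,h'\rangle|>1/2$ on at least $\rho N'/8$ clean rows.

*Flat vectors.* Put $\beta=\sqrt{37/\eta}\ge1$, so that $D\sigma^2\le\beta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every $v\in\mathcal V$ satisfies
$$\mathbb E\exp(|\langle\bar a,v\rangle|/\beta)\le2\exp(D\sigma^2/\beta^2)\le e^2.$$
By Markov's inequality and a union bound, the following holds except with probability $\exp(k\rho^{-5}-N')$.

> (E2) Every $v\in\mathcal V$ satisfies $\sum_{j\text{ clean}}|\langle a_j,v\rangle|\le3\beta N'$.

*Combining the two.* Let $h$ satisfy (i) and (ii). Let $h'$ be its restriction to $T\cup\{i:|h_i|\ge\eta\}$, and let $h''=h-h'$. Then $h'$ satisfies (i), and $\|h'\|_0\le4/\mu+32/(\mu\eta)\le D$.

Also $\|h''/\eta\|_\infty\le1$ and $\|h''/\eta\|_1\le D$. Since $D$ is an integer, $h''/\eta$ lies in the convex hull of $\mathcal V$. By (E2), the number of clean rows with $|\langle a_j,h''\rangle|>1/4$ is at most
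$$12\beta\eta N'\le73\rho^{3/2}N'<\rho N'/8.$$
By (E1), some clean row has both $|\langle a_j,h'\rangle|>1/2$ and $|\langle a_j,h''\rangle|\le1/4$. In this row $|\langle a_j,h\rangle|>1/4$.

For small $\rho$, each of the three failure probabilities is at most $\exp(-k\rho^{-6})$. Since $\ell\le\log(N/k)=10\log(1/\rho)$, their sum is at most $e^{-k\ell}/4$. ∎

**Correctness of Step 3.** Assume the events of Lemmas 1 and 5, and let $h=z^1-d$. Since $d\in P$, the minimality of $z^1$ and Lemma 4 give
$$\sum_{i\notin T}|h_i|\le2\sum_{i\notin T}|u^0_i|\le32/\mu.$$
So $h$ satisfies (ii). As $\|Ah\|_\infty\le4\epsilon<1/4$, it cannot satisfy (i). Rounding $z^1$ therefore makes fewer than $k$ errors.

**Proof of Theorem 1.** Take the events of Lemmas 1 and 2, the event of Lemma 3 if $Np\ge B\ell$, and the event of Lemma 5 if $Np\le12B\ell$. They depend only on $Q$, and they hold together with probability at least $1-e^{-k\ell}=1-(k/en)^k$. By Lemma 2, the step that the algorithm uses is covered by the corresponding case above. ∎

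## B. THE POSITIVE RESULT: MECHANISM AND PROOF

In this appendix we put
$$t=c\epsilon,\qquad p=\Pr[|\psi|>t],\qquad\omega=\Pr[|S_k|>t].$$
By (2), $\omega\le ck\ell/m\le c$.

### B.1 The mechanism

Group the entries into pairs $(2i-1,2i)$ for $i\le\lfloor n/2\rfloor$, and put $g_{ji}=q_{j,2i-1}-q_{j,2i}$. Call pair $i$ *usable* if $d_{2i-1}\ne d_{2i}$ and $|g_{ji}|\le t$ for all $j$. If fewer than $20k$ pairs are usable, answer exactly.

Otherwise, let $I$ consist of the first $20k$ usable pairs. For $i\in I$, put $\xi_i=d_{2i-1}-d_{2i}\in\{\pm1\}$. Let $\tilde d$ be $d$ with both entries of each pair in $I$ replaced by $1/2$. Then
$$\langle q_j,d\rangle=\langle q_j,\tilde d\rangle+Z_j/2,\qquad Z_j=\sum_{i\in I}\xi_ig_{ji}.$$
Let $R_j$ be the integer nearest to $Z_j/(2\epsilon)$, and answer
$$y_j=\langle q_j,\tilde d\rangle+\epsilon R_j.$$
The perturbation is at most $\epsilon/2$.

### B.2 Proof of Theorem 2

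*There are enough usable pairs.* By Fact 3(a), $(1-p)^k\ge1-2\omega\ge e^{-4\omega}$. Hence
$$(1-p)^m\ge e^{-4c\ell}\ge\sqrt{k/(en)}.$$
The number of usable pairs is binomial with mean at least $(n/6)\sqrt{k/(en)}\ge\sqrt{nk}/10\ge100k$. By Fact 1, it is below $20k$ with probability at most $e^{-12k}$.

From now on, condition on the set $I$. This event depends only on which pairs have unequal entries and which pairs satisfy $\max_j|g_{ji}|\le t$. So $\xi$ is uniform on $\{\pm1\}^I$ and independent of $(Q,\tilde d)$. Moreover, the $g_{ji}$ with $i\in I$ are independent copies of $\psi$ conditioned on $|\psi|\le t$. By symmetry the $Z_j$ are i.i.d., and each is distributed as a sum of $20k$ such copies.

*The vector $R$ carries little information.* A sum of $k$ such copies exceeds $t$ in absolute value with probability at most $\omega/(1-p)^k\le2\omega$. Thus $\Pr[|Z_j|>20t]\le40\omega$.

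If $|R_j|=s\ge1$, then $|Z_j|\ge s\epsilon>160st$. Fact 3(c), with $x=20t$ and $r=4s$, gives
$$\Pr[|R_j|=s]\le(80\omega)^{4s}.$$
Put $\kappa=k/m$. Since $m\ge n$, we have $\ell\le\log(e/\kappa)\le2/\sqrt\kappa$. So $\omega\le2c\sqrt\kappa$, and $(80\omega)^2\le\kappa/4$. By independence,
$$\sum_{r\in\mathbb Z^m}\sqrt{\Pr[R=r]}\le\Big(1+2\sum_{s\ge1}(\kappa/4)^s\Big)^m\le(1+\kappa)^m\le e^k.\tag{11}$$

*The adversary fails.* Fix the adversary's coins. Its output is then a function $x(Q,\tilde d,R)$. For each fixed $r$, the vector $x(Q,\tilde d,r)$ is independent of the $20k$ uniform bits $d_{2i-1}$, $i\in I$. By Hoeffding's inequality, it is wrong on fewer than $k$ of them with probability at most $\exp(-2(9k)^2/(20k))\le e^{-8k}$. By (11), the conditional success probability is at most
$$\sum_r\min\{\Pr[R=r],\,e^{-8k}\}\le e^{-4k}\sum_r\sqrt{\Pr[R=r]}\le e^{-3k}.$$
The overall success probability is at most $e^{-3k}+e^{-12k}\le e^{-2k}$. ∎

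## C. PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** Constants here may depend on $\phi$. For large $C'$, the number $\Lambda$ is large and $1\le\ell\le\Lambda$. So the probability levels in (1) and (2) satisfy
$$e^{-2\Lambda}\le ck\ell/m\le Ck\ell/m\le e^{-\Lambda/2}.$$

*Arbitrary $\phi$.* Choose $x_0>0$ with $p_0=\Pr[|\psi|\ge x_0]>0$. With probability at least $p_0/2$, at least $k'=\lceil p_0k/2\rceil$ terms of $S_k$ have absolute value at least $x_0$. Condition on the absolute values and apply Fact 3(b). If $\Sigma$ is a sum of $k'$ random signs, we obtain
$$\Pr[|S_k|>x_0x]\ge(p_0/4)\Pr[|\Sigma|>x].$$
For $0\le x<k'$, the standard binomial estimate gives $\Pr[|\Sigma|>x]\ge e^{-O(1+x^2/k')}$. Taking $x$ to be a small multiple of $\min\{k,\sqrt{k\Lambda}\}$ proves the first claim.

*Bounded and Gaussian $\phi$.* For bounded $\phi$, condition (2) follows from $|S_k|=O(k)$ and Hoeffding's inequality. For Gaussian $\phi$, the sum $S_k$ is Gaussian with variance $\Theta(k)$, which gives both conditions.

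*Poissonian $\phi$ of mean $\lambda$.* Here $S_k=X-X'$, where $X,X'$ are independent Poisson variables of mean $\lambda k$. Condition (2) follows from Bennett's inequality,
$$\Pr[|X-\lambda k|>x]\le2\exp\Big(-\frac x2\log\Big(1+\frac x{\lambda k}\Big)\Big).$$
If $\Lambda=O(k)$, condition (1) follows from the first claim. If $\Lambda/k$ exceeds a large constant, take $x=\lfloor\Lambda/(8\log(\Lambda/k))\rfloor=\Theta(f)$. Then
$$\Pr[X=x,\ X'=0]\ge e^{-2\lambda k}(\lambda k/x)^x\ge e^{-\Lambda/2}.$$

*Power-law $\phi$.* The tails of $\psi$ are also of order $x^{-\alpha}$. By Fact 3(a),
$$\Pr[|S_k|>x]\ge\tfrac14\min\{1,\,k\Pr[|\psi|>x]\}.$$
This gives (1) when $\epsilon$ is at most a small multiple of $(m/\ell)^{1/\alpha}$. The term $\sqrt{k\Lambda}$ is covered by the first claim if $k\ge\Lambda$. Otherwise it is at most $\log m=O((m/\ell)^{1/\alpha})$.

For (2), let $x$ be a large multiple of $f$. Each of the following events has probability at most $ck\ell/(3m)$.

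- Some term of $S_k$ exceeds $x$ in absolute value. This has probability $O(kx^{-\alpha})$.
- Two terms exceed $x/\Lambda$ in absolute value. This has probability $O((\Lambda^\alpha k\ell/m)^2)$, and $k\ell/m\le\Lambda e^{-\Lambda}$.
- The sum of the terms of absolute value at most $x/\Lambda$ exceeds $10x$ in absolute value. Its variance is $O(k)$ for $\alpha>2$ and $O(k(x/\Lambda)^{2-\alpha})$ for $\alpha<2$. In both cases this is at most $x^2/\Lambda$, so Bernstein's inequality bounds the probability by $2e^{-11\Lambda}$.

Outside these events $|S_k|\le11x$, which proves (2). ∎

**Proof of Corollary 2.** Put $F=\epsilon+\epsilon^2/\log n$.

For the attack, take $m=\lceil C'n\rceil$ and $k=\lceil KF\rceil$ with $K$ a large constant. For large $n$ we have $k\le n^{1-\gamma}$, so $\Lambda\ge\gamma\log n$. Hence $\min\{k,\sqrt{k\Lambda}\}\ge\epsilon/c'$. By Corollary 1 and Theorem 1, there are at most $k-1\le KF$ errors.

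For the converse, take $k=\lfloor F/K\rfloor$, which is at least $1$ once $\epsilon\ge K$. Either $k\le2\epsilon/K$ or $k\le2\epsilon^2/(K\log n)$. Since $\Lambda=O(\log n)$, both cases give $\min\{k,\sqrt{k\Lambda}\}\le\epsilon/C'$ for large $K$. Corollary 1 and Theorem 2 now apply. ∎
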